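\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\as}{\mathrel{:\!\cdot}}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fW}{\mathfrak W}
\newcommand{\wdr}{\operatorname{wd}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\alt}{\operatorname{alt}}
\newcommand{\dfn}[1]{\textit{\textbf{#1}}}

\title{Non-monotonic proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Analogical Proportions, Non-monotonic Reasoning, Universal Algebra, Graph Algebras, Scott Topology}

\begin{document}

\begin{abstract}
In Anti\'c's algebraic model of analogy, a new operation can destroy a proportion and a further one can restore it. We determine which patterns of this kind occur. Given an algebra with optional operations, the spectrum of a proportion is the family of those sets of optional operations with which it holds. If the universe is unrestricted, spectra are characterized by a single finiteness law, and each of them arises by merely naming elements. With countably many optional operations on a countable universe, the spectra are exactly the $\mathbf\Pi^0_2$ sets of the Scott topology. On $n$ elements, the largest number of times that a proportion can be withdrawn along a chain of expansions lies between $4n-28$ and $4n-2$. On two elements it is one.
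\end{abstract}

\maketitle

\section{Introduction}

To reason by analogy is to carry what is known about one pair of objects over to another. The basic statement of such reasoning is the analogical proportion ``$a$ is to $b$ what $c$ is to $d$'', written $a:b::c:d$. Anti\'c \cite{Ant22} associates a proportion relation with every algebra by comparing the rewrite rules that lead from $a$ to $b$ with those that lead from $c$ to $d$. This relation does not depend monotonically on the available operations. His study of the boolean domain \cite{Ant24} contains the following three facts:
\begin{equation}\label{e:tft}
\begin{aligned}
(\{0,1\})&\models 0:1::1:0,\\
(\{0,1\},0)&\not\models 0:1::1:0,\\
(\{0,1\},\neg,0)&\models 0:1::1:0.
\end{aligned}
\end{equation}
Naming an element makes us withdraw a proportion, and one more operation brings it back. The \textbf{purpose of this paper} is to find out how often this can happen and, more generally, which patterns of truth and falsity a proportion can show as the language grows. The \textbf{motivation} is that a reasoner's vocabulary is rarely fixed in advance, so one would like to know which laws survive when monotonicity fails. Anti\'c also suggests a link with answer set programming, and we make one precise.

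Fix a proportion, an algebra $\fA$, and optional operations indexed by a set $I$. The \emph{spectrum} of the proportion is the family of all $S\subseteq I$ such that it holds once the operations in $S$ are added to $\fA$.

The \textbf{main technical part} consists of Sections \ref{s:cond}--\ref{s:chains}. In Section \ref{s:cond}, we write every spectrum as a conjunction of implications between monotone conditions. One consequence is the following law:
\begin{quote}
If a proportion fails for $S$, then there is a finite $F\subseteq S$ such that it fails for all $T$ with $F\subseteq T\subseteq S$.
\end{quote}

In Section \ref{s:two}, we show that \eqref{e:tft} is the worst that can happen on two elements. Whatever operations are added, a boolean proportion is withdrawn at most once.

In Section \ref{s:gates}, we construct algebras in which the implications can be prescribed independently, four for each element outside a small core. In Section \ref{s:spectra}, we deduce our main result, Theorem \ref{t:main}. It says that the law above is the \emph{only} law governing a single proportion when the universe is unrestricted: every family obeying it is a spectrum, with constants as the only optional operations. For countable $I$ and countable universes, the spectra are exactly the $\mathbf\Pi^0_2$ sets of the Scott topology, and six fixed operations suffice. For example, a proportion can hold iff infinitely many elements of $I=\mathbb N$ are named, whereas no proportion holds iff finitely many are. Moreover, the answer sets of any countable normal logic program are the sets of atoms that must be left unnamed for a suitable proportion to hold.

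In Section \ref{s:chains}, we turn to universes of size $n$. The largest number $\wdr(n)$ of withdrawals of a proportion along a chain of expansions satisfies
\[
4n-28\le\wdr(n)\le 4n-2.
\]
We do not determine the additive constant. Although there are $n^4$ quadruples, the relation as a whole can change only $O(n^4)$ times, and this order is attained. Section \ref{s:comp} compares our results with earlier work.

\section{Preliminaries}

An \dfn{algebra} $\fA$ is a set $A$, its universe, with a family of finitary operations. Constants are operations of arity $0$, and to \dfn{name} an element is to add it as a constant. An algebra is called finite or countable if its universe is. A term is \dfn{ground} if it contains no variable.

A \dfn{rule} $s\to t$ is a pair of terms such that each variable of $t$ occurs in $s$. It \dfn{justifies} the arrow $a\to b$ if $s(\mathbf o)=a$ and $t(\mathbf o)=b$ for some assignment $\mathbf o$ in $A$. It is \dfn{trivial} if it justifies all arrows. We write $\uparrow(a\to b\as c\to d)$ for the set of rules that justify both $a\to b$ and $c\to d$.

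\begin{defi}[\cite{Ant22,Ant24}]\label{d:prop}
The \dfn{arrow proportion} $a\to b\as c\to d$ holds in $\fA$ iff
\begin{enumerate}
\item[(a)] no non-trivial rule justifies $a\to b$ or $c\to d$; or
\item[(b)] some non-trivial rule justifies both arrows, and there is no $e\in A$ with
\[
\uparrow(a\to b\as c\to d)\ \subsetneq\ \uparrow(a\to b\as c\to e).
\]
\end{enumerate}
We write $\fA\models a:b::c:d$ iff the following four arrow proportions hold:
\begin{equation}\label{e:four}
a\to b\as c\to d,\quad b\to a\as d\to c,\quad c\to d\as a\to b,\quad d\to c\as b\to a.
\end{equation}
\end{defi}

We use the following properties from \cite[Theorem 28]{Ant22}. In every algebra, $a:b::c:d$ is equivalent to $c:d::a:b$ and to $b:a::d:c$. The proportions $a:b::a:b$ and $a:a::c:c$ always hold, and $a:a::a:d$ holds only for $d=a$.

\begin{defi}
Let $(f_i)_{i\in I}$ be further operations on $A$. For $S\subseteq I$, let $\fA_S$ be the expansion of $\fA$ by the $f_i$ with $i\in S$. The family
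\[
\{S\subseteq I\mid \fA_S\models a:b::c:d\}\ \subseteq\ 2^I
\]
is a \dfn{spectrum} in $\fA$. It is a \dfn{naming spectrum} if $I\subseteq A$ and each $f_i$ is the constant $i$.
\end{defi}

A \dfn{chain} is a finite sequence of algebras on one universe, each an expansion of its predecessor. A proportion is \dfn{withdrawn} at a step of a chain if it holds before the step and fails after it. We denote by $\wdr(n)$ the largest number of withdrawals of one proportion along a chain with $n$-element universe.

\section{Conditionals}\label{s:cond}

This section finds the constraints that every spectrum obeys. The point is that an expansion adds rules but does not change which arrows an old rule justifies.

Given an arrow proportion $a\to b\as c\to d$ and an element $e\neq d$, consider the following conditions:
\begin{center}
\begin{tabular}{c|l}
$M$ & some non-trivial rule justifies $a\to b$ or $c\to d$\\
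$N$ & some non-trivial rule justifies $a\to b$ and $c\to d$\\
$Y_e$ & some rule justifies $a\to b$ and $c\to e$ but not $c\to d$\\
$X_e$ & some rule justifies $a\to b$ and $c\to d$ but not $c\to e$
\end{tabular}
\end{center}
Informally, $Y_e$ says that the competitor $e$ challenges $d$, and $X_e$ says that the challenge is answered.

\begin{lem}\label{l:nf}
The arrow proportion holds iff $M$ implies $N$ and, for every $e\ne d$, $Y_e$ implies $X_e$.
\end{lem}
\begin{proof}
The strict inclusion in Definition \ref{d:prop}(b) holds iff $Y_e$ is true and $X_e$ is false. This proves the claim when $M$ is true. If $M$ is false, then the arrow proportion holds by (a). In this case all $Y_e$ are false as well, since a rule witnessing $Y_e$ is non-trivial and justifies $a\to b$.
\end{proof}

\begin{defi}
A family $U\subseteq 2^I$ is \dfn{open} if it is closed under supersets and each of its members has a finite subset in $U$. These are the open sets of the Scott topology. A \dfn{conditional} is a family of the form
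\[
(Y\Rightarrow X):=\{S\subseteq I\mid S\notin Y\text{ or }S\in X\},\qquad X,Y\text{ open}.
\]
Countable intersections of conditionals are called $\mathbf\Pi^0_2$ \dfn{sets} \cite{Sel06,dB13}. A family $P\subseteq 2^I$ is \dfn{finitely refutable} if every $S\notin P$ has a finite subset $F$ such that $T\notin P$ whenever $F\subseteq T\subseteq S$.
\end{defi}

\begin{thm}\label{t:upper}
A spectrum in $\fA$ is an intersection of at most $4|A|-2$ conditionals if $A$ is finite, and of at most $|A|$ conditionals if $A$ is infinite.
\end{thm}
\begin{proof}
Each of $M,N,X_e,Y_e$ asserts the existence of a rule, and a rule contains finitely many symbols. Hence the sets $S$ for which such a condition is true in $\fA_S$ form an open family. Apply Lemma \ref{l:nf} to the four arrow proportions \eqref{e:four}. Each contributes one conditional for every competitor. The conditions $M$ and $N$ are shared by the first and third, and by the second and fourth. The total is $4(|A|-1)+2$.
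\end{proof}

The next lemma is a standard piece of topology, which we prove for convenience.

\begin{lem}\label{l:top}
Let $P\subseteq 2^I$.
\begin{enumerate}
\item $P$ is an intersection of conditionals iff it is finitely refutable.
\item If $I$ has $k<\infty$ elements, then $P$ is an intersection of at most $(k+2)/2$ conditionals.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Suppose that $P\subseteq(Y\Rightarrow X)$ and $S\in Y\setminus X$. Choose a finite $F\subseteq S$ in $Y$. Every $T$ between $F$ and $S$ lies in $Y\setminus X$, hence outside $P$. This proves one direction. For the other, let $S\notin P$ and let $F$ be as in the definition. The conditional
\[
\{T\mid F\subseteq T\}\Rightarrow\{T\mid T\not\subseteq S\}
\]
contains $P$ and omits $S$.

(2) Let $\alt(S)$ be the largest $j\ge0$ for which there are $T_1\subsetneq\dots\subsetneq T_j\subseteq S$ with $T_i\in P$ exactly for even $i$. Then $S\in P$ iff $\alt(S)$ is even, since otherwise $S$ could be appended to a longest such sequence. The families $U_j:=\{S\mid\alt(S)\ge j\}$ are open, and $\alt(S)\le k+1$. So $P$ is the intersection of the conditionals $U_{2j-1}\Rightarrow U_{2j}$ with $1\le 2j-1\le k+1$.
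\end{proof}

Every spectrum is therefore finitely refutable. In particular, a proportion that holds in each member of an increasing sequence of expansions holds in their union.

\section{Two elements}\label{s:two}

On $\{0,1\}$, the properties quoted after Definition \ref{d:prop} decide all proportions except $0:1::1:0$ and the equivalent $1:0::0:1$. If these two hold, we obtain Klein's relation \cite{Kle82}. If they fail, we obtain the relation of Miclet and Prade \cite{MP09}. An operation $f$ is \dfn{self-dual} if $f(\neg\mathbf o)=\neg f(\mathbf o)$ for all $\mathbf o$. Constants are not self-dual.

\begin{thm}\label{t:two}
Let $\fB$ be any algebra on $\{0,1\}$. Then $\fB\models 0:1::1:0$ iff all operations of $\fB$ are self-dual or negation is a term operation of $\fB$. Consequently, $\wdr(2)=1$.
\end{thm}
\begin{proof}
We apply Lemma \ref{l:nf} to $0\to1\as1\to0$ and $1\to0\as0\to1$.

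If all operations are self-dual, then a rule justifies $0\to1$ iff it justifies $1\to0$. So $M$ implies $N$, and no $Y_e$ is true. If a term $r(x)$ defines negation, then $x\to r(x)$ witnesses $N$ and $X_e$ for both arrow proportions. In either case the proportion holds.

Conversely, suppose that the proportion holds and that some operation $f$ is not self-dual. Assume that no term defines negation. There are two cases.
\begin{itemize}
\item Every term with no variable other than $x$ defines the identity. Then there are no constants and all operations are idempotent. Choose $\mathbf o$ with $f(\mathbf o)=f(\neg\mathbf o)$, which by idempotence contains both $0$ and $1$. Identifying variables according to $\mathbf o$ gives a term $r(x,y)$ with $r(0,1)=r(1,0)$. The rule $r(x,y)\to x$ justifies exactly one of $0\to1$ and $1\to0$, so $M$ is true. But every rule justifies $0\to0$ and $1\to1$, so $N$ is false. This is a contradiction.

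\item Some term $r_0$ with no variable other than $x$ has a constant value. By symmetry we may take this value to be $0$. The rule $x\to r_0$ witnesses $Y_0$ for $1\to0\as0\to1$. Hence some rule justifies $1\to0$ and $0\to1$ but not $0\to0$. One of its two sides, say $r$, satisfies $r(0,\dots,0)=1$, and $r(\mathbf o)=0$ for some $\mathbf o$. Substitute $x$ for the variables that are $1$ in $\mathbf o$, and $r_0$ for the others. The resulting term defines negation, again a contradiction.
\end{itemize}
Having a non-self-dual operation and defining negation are both preserved by expansion. So the stages of a chain at which $0:1::1:0$ fails form an interval, and $\wdr(2)\le1$. Equality follows from \eqref{e:tft}.
\end{proof}

\section{Gates}\label{s:gates}

We now build algebras in which challenges and answers can be switched on one at a time. The difficulty is that an operation added for one purpose can be composed with all the others, and the resulting rules must not disturb any other competitor. We control them with a variant of graph algebras \cite{MS83}, in which an operation either returns its first argument or returns an absorbing element.

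Let $Q:=\{a,b,c,d\}$ have four elements, and put $\bar a:=b$, $\bar b:=a$, $\bar c:=d$, $\bar d:=c$. Let $E$ be a set, and let $\fW$ be an algebra with a possibly empty universe $W$. Our universe is the disjoint union
\[
A:=Q\cup E\cup W\cup\{u,v,\bot\}.
\]
The \dfn{edges} are the unordered pairs $p:=\{a,b\}$, $q:=\{c,d\}$, and $\{z,e\}$ for $(z,e)\in Q\times E$. The \dfn{obstacles} are the following pairwise distinct sets of edges, for $(z,e)\in Q\times E$:
\begin{align*}
H^+_{z,e}&:=\big\{\{z,e\}\big\},\\
H^-_{z,e}&:=\big\{\{z,\bar z\}\big\}\cup\big\{\{z',e'\}\ \big|\ z'\in\{z,\bar z\},\ e'\in E,\ (z',e')\neq(z,e)\big\}.
\end{align*}
A \dfn{selector} is a map $\eta$ on some $W^m$, $m\ge0$, each of whose values is an obstacle or $\emptyset$. For $m=0$ it is just one such value.

\begin{defi}
For a set $\Gamma$ of selectors, the algebra $\fA(E,\fW,\Gamma)$ has universe $A$ and the operations below. Each of them returns $\bot$ if one of its arguments is $\bot$. On other arguments they are defined as follows.
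\begin{enumerate}
\item Each operation of $\fW$ keeps its values on $W$, and returns $u$ if some argument lies outside $W$.
\item The unary operation $h_u$ maps $u$ and $v$ to $u$ and fixes all other elements. Likewise, $h_v$ maps $u$ and $v$ to $v$ and fixes all other elements.
\item The binary operation $g_*$ is given by
\[
g_*(x,y):=\begin{cases}\bot&\text{if $x,y\in Q\cup W$ and $\{x,y\}\notin\{p,q\}$,}\\ x&\text{otherwise.}\end{cases}
\]
\item For each $\eta\in\Gamma$, defined on $W^m$, the $(m+2)$-ary operation $g_\eta$ is given by
\[
g_\eta(x,y,\mathbf w):=\begin{cases}\bot&\text{if $\mathbf w\in W^m$ and $\{x,y\}\in\eta(\mathbf w)$,}\\ x&\text{otherwise.}\end{cases}
\]
\end{enumerate}
We call $g_*$ and the $g_\eta$ \dfn{gates}. An obstacle is \dfn{active} if it equals $\eta(\mathbf w)$ for some $\eta\in\Gamma$ and some tuple $\mathbf w$ of values of ground terms of $\fW$.
\end{defi}

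The element $u$ passes every gate, so it is a safe value for auxiliary variables. This would also make it a competitor whose challenge can never be answered. Its twin $v$ and the maps $h_u,h_v$ are there to answer it.

Say that a rule \dfn{cuts out} a set $D$ of edges if, for all $\alpha,\beta$ such that $\{\alpha,\beta\}$ is an edge, the rule justifies $\alpha\to\beta$ iff $\{\alpha,\beta\}\notin D$.

\begin{lem}\label{l:cut}
In $\fA(E,\fW,\Gamma)$, every active obstacle is cut out by some rule. Conversely, every rule that justifies $z\to\bar z$ for some $z\in Q$ cuts out a (possibly empty) union of active obstacles.
\end{lem}
\begin{proof}
If $\mathbf r$ is a tuple of ground terms of $\fW$ with value $\mathbf w$, then $g_\eta(x,y,\mathbf r)\to y$ cuts out $\eta(\mathbf w)$. This proves the first claim. We prove the second in three steps.

\emph{Evaluating terms.} The \emph{skeleton} $r^\circ$ of a term $r$ is obtained by repeatedly replacing a subterm headed by a gate, by $h_u$ or by $h_v$ with its first argument. It is a term in the language of $\fW$, which we evaluate in $\fA$. Call an assignment \emph{proper} if it avoids $\bot$. At a proper assignment no skeleton has value $\bot$, and a skeleton that is not a variable has its value in $W\cup\{u\}$. An occurrence $g(r_1,\dots,r_j)$ of a gate is \emph{blocked} at a proper assignment $\mathbf o$ if
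\[
g(r_1^\circ(\mathbf o),\dots,r_j^\circ(\mathbf o))=\bot.
\]
Let $\sim$ be the equivalence relation that identifies $u$ with $v$ and nothing else. By inspection of the operations, it is a congruence. For proper $\mathbf o$ we claim that
\begin{equation}\label{e:eval}
\begin{array}{ll}
r(\mathbf o)=\bot&\text{if some gate occurrence in $r$ is blocked at $\mathbf o$,}\\
r(\mathbf o)\sim r^\circ(\mathbf o)&\text{otherwise.}
\end{array}
\end{equation}
This follows by induction on $r$. A blocked occurrence inside an argument makes that argument, and hence $r$, equal to $\bot$. If there is none, then up to $\sim$ we may replace the arguments by their skeletons, and the claim follows from the definition of the outermost operation.

\emph{Finding the obstacles.} Let $s\to t$ justify $z\to\bar z$ via an assignment $\mathbf o$ of its variables. Since $\bot$ is absorbing, $\mathbf o$ is proper. By \eqref{e:eval}, no occurrence in $s$ or $t$ is blocked at $\mathbf o$, and $s^\circ(\mathbf o)=z$ and $t^\circ(\mathbf o)=\bar z$. So $s^\circ$ and $t^\circ$ are distinct variables, say $x$ and $y$. For an edge $\{\alpha,\beta\}$, it follows in the same way that the rule justifies $\alpha\to\beta$ iff there is a proper assignment with $x=\alpha$ and $y=\beta$ at which no occurrence in $s$ or $t$ is blocked.

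Call an occurrence $g_\eta(r_1,r_2,\mathbf r)$ in $s$ or $t$ \emph{critical} if $\{r_1^\circ,r_2^\circ\}=\{x,y\}$ and all skeletons of $\mathbf r$ are ground. If $\mathbf w$ is the tuple of values of these skeletons, then $\eta(\mathbf w)$ is empty or an active obstacle. Let $D$ be the union of these sets over all critical occurrences. If $\{\alpha,\beta\}\in D$, then a critical occurrence is blocked at every proper assignment with $x=\alpha$ and $y=\beta$. So the rule does not justify $\alpha\to\beta$.

\emph{Justifying the other edges.} Let $\{\alpha,\beta\}$ be an edge outside $D$. Let $\mathbf o'$ assign $\alpha$ to $x$, $\beta$ to $y$, and $u$ to all other variables. No variable has a value in $W$ at $\mathbf o'$. By induction, every skeleton that is neither $x$, nor $y$, nor ground has value $u$ at $\mathbf o'$. A ground skeleton has the same value in $W$ at all assignments. We show that no occurrence is blocked at $\mathbf o'$.
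\begin{itemize}
\item Suppose that $g_\eta(r_1,r_2,\mathbf r)$ is blocked. The values of $r_1^\circ$ and $r_2^\circ$ form an edge, so these skeletons are $x$ and $y$ in some order. The skeletons of $\mathbf r$ have values in $W$, so they are ground. Thus the occurrence is critical and $\{\alpha,\beta\}\in D$, a contradiction.
\item Suppose that $g_*(r_1,r_2)$ is blocked. The values of $r_1^\circ$ and $r_2^\circ$ lie in $Q\cup W$, so each of these skeletons is $x$, $y$ or ground. They are not $x$ and $y$ in some order, because $g_*$ never returns $\bot$ on an edge. So they are the same variable, or one of them is ground. At the original assignment $\mathbf o$, their values therefore lie in $Q\cup W$ and form neither $p$ nor $q$. The occurrence is then blocked at $\mathbf o$, a contradiction.
\end{itemize}
Hence the rule justifies $\alpha\to\beta$, and it cuts out $D$.
\end{proof}

\begin{thm}[Gate Theorem]\label{t:gate}
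We have $\fA(E,\fW,\Gamma)\models a:b::c:d$ iff, for all $(z,e)\in Q\times E$,
\[
H^-_{z,e}\text{ is active}\quad\Longrightarrow\quad H^+_{z,e}\text{ is active}.
\]
\end{thm}
\begin{proof}
The four arrow proportions \eqref{e:four} end in the four arrows $z\to\bar z$, $z\in Q$. We show that the one ending in $z\to\bar z$ holds iff the displayed implication holds for this $z$ and all $e\in E$. The definitions treat the four choices of $z$ alike, so it suffices to consider $a\to b\as c\to d$. We use Lemma \ref{l:nf}.

The two rules
\[
g_*(x,h_u(y))\to h_u(y)\qquad\text{and}\qquad g_*(x,h_v(y))\to h_v(y)
\]
justify $a\to b$ and $c\to d$. The first justifies $c\to e$ only for $e\in E\cup\{d,u\}$, and the second only for $e\in E\cup\{d,v\}$. So $N$ is true, and $X_e$ is true for all $e\notin E\cup\{d\}$.

Now let $e\in E$. By Lemma \ref{l:cut}, a rule witnessing $X_e$ cuts out a union of active obstacles that contains $\{c,e\}$ but neither $p$ nor $q$. Every obstacle of the form $H^-$ contains $p$ or $q$, so $H^+_{c,e}$ must be active. Conversely, a rule that cuts out $H^+_{c,e}$ witnesses $X_e$.

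Similarly, a rule witnessing $Y_e$ cuts out a union of active obstacles that contains $q$ but not $\{c,e\}$. The only obstacle that contains $q$ but not $\{c,e\}$ is $H^-_{c,e}$, so this one is active. Conversely, $H^-_{c,e}$ does not contain $p$, so a rule that cuts it out witnesses $Y_e$.

Thus $X_e$ is true iff $H^+_{c,e}$ is active, and $Y_e$ is true iff $H^-_{c,e}$ is active.
\end{proof}

\section{Spectra}\label{s:spectra}

Naming elements of $W$ creates ground terms, and these activate obstacles. This lets us prove a converse to Theorem \ref{t:upper}.

\begin{prop}\label{p:real}
Let $E$ be a set, and let $P\subseteq2^I$ be an intersection of at most $4|E|$ conditionals.
\begin{enumerate}
\item $P$ is a naming spectrum in an algebra with $|I|+|E|+7$ elements. If $I$ and $E$ are finite, this algebra has finitely many operations.
\item If $I$ and $E$ are countable, then $P$ is a naming spectrum in a countable algebra with six operations of arity at most three.
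\end{enumerate}
\end{prop}
\begin{proof}
Padding with $\emptyset\Rightarrow\emptyset$ if necessary, we can attach an open family $U(H)$ to each obstacle $H$ so that
\[
P=\bigcap_{(z,e)\in Q\times E}\big(U(H^-_{z,e})\Rightarrow U(H^+_{z,e})\big).
\]
If $I\subseteq W$, then naming the elements of $S\subseteq I$ turns $\fA(E,\fW,\Gamma)$ into $\fA(E,\fW_S,\Gamma)$. By Theorem \ref{t:gate}, it suffices to choose $\fW$ and $\Gamma$ so that $H$ is active in the latter algebra iff $S\in U(H)$. As $U(H)$ is open, this means that $S$ has a finite subset in $U(H)$.

(1) Let $\fW$ be the set $I$ without operations. For every obstacle $H$ and every finite member $\{i_1,\dots,i_m\}$ of $U(H)$, put into $\Gamma$ one selector that maps $(i_1,\dots,i_m)$ to $H$ and all other $m$-tuples to $\emptyset$. The ground terms of $\fW_S$ denote exactly the elements of $S$, so the requirement is met.

(2) Let $\star$ be a new letter. Let $\fW$ consist of the non-empty words over $I\cup\{\star\}$, with concatenation and the constant $\star$. Enumerate the obstacles as $H_1,H_2,\dots$, and let $\Gamma$ consist of the following selector on $W$. We put $\eta(w):=H_j$ if $\star$ occurs exactly $j$ times in $w$ and the set of the other letters of $w$ belongs to $U(H_j)$. In all other cases we put $\eta(w):=\emptyset$. The ground terms of $\fW_S$ denote exactly the words over $S\cup\{\star\}$, so the requirement is met again. The six operations are $\star$, concatenation, $h_u$, $h_v$, $g_*$ and $g_\eta$.
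\end{proof}

\begin{thm}[Spectrum Theorem]\label{t:main}
Let $I$ be a set and let $P\subseteq2^I$.
\begin{enumerate}
\item The following are equivalent:
\begin{itemize}
\item $P$ is a spectrum in some algebra;
\item $P$ is a naming spectrum in some algebra;
\item $P$ is finitely refutable.
\end{itemize}
\item If $I$ is countable, the following are equivalent:
\begin{itemize}
\item $P$ is a spectrum in a countable algebra;
\item $P$ is a naming spectrum in a countable algebra with six operations of arity at most three;
\item $P$ is a $\mathbf\Pi^0_2$ set.
\end{itemize}
\item If $I$ has $k<\infty$ elements, then every $P$ is a naming spectrum in an algebra with finitely many operations and at most $9k/8+8$ elements.
\end{enumerate}
\end{thm}
\begin{proof}
Naming spectra are spectra. So (1) follows from Theorem \ref{t:upper}, Lemma \ref{l:top}(1) and Proposition \ref{p:real}(1), and (2) follows from Theorem \ref{t:upper} and Proposition \ref{p:real}(2). For (3), Lemma \ref{l:top}(2) writes $P$ as an intersection of $m\le(k+2)/2$ conditionals. Apply Proposition \ref{p:real}(1) with $|E|=\lceil m/4\rceil\le k/8+1$.
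\end{proof}

\begin{exa}
Let $I=\mathbb N$. The infinite subsets of $I$ form the intersection of the open families $\{S\mid |S|\ge j\}$, and an open family $U$ is the conditional $2^I\Rightarrow U$. So there is a countable algebra in which a proportion holds iff infinitely many elements of $I$ are named. The finite subsets of $I$ do not form a finitely refutable family, as $S=I$ shows. They are not a spectrum in any algebra.
\end{exa}

\begin{exa}
Some spectra over a countable $I$ need an uncountable universe. Let $I=\mathbb N\times\{0,1\}$, and let $P$ consist of the graphs of the eventually zero binary sequences. This family is finitely refutable. Indeed, if $S\notin P$ contains both $(j,0)$ and $(j,1)$ for some $j$, let $F$ consist of these two pairs, and otherwise let $F=\emptyset$. Hence $P$ is a spectrum.

On the other hand, the sequences whose graphs lie in a given conditional form the union of a closed and an open subset of Cantor space, which is a $G_\delta$ set. If $P$ were $\mathbf\Pi^0_2$, the eventually zero sequences would form a countable dense $G_\delta$ set, contrary to the Baire category theorem.
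\end{exa}

We close this section with answer sets \cite{GL88}. A normal logic program $\Pi$ over a set $I$ of atoms consists of clauses
\[
i\leftarrow j_1,\dots,j_m,\ \mathrm{not}\ l_1,\dots,\ \mathrm{not}\ l_k.
\]
For $J\subseteq I$, the reduct $\Pi^J$ is obtained by deleting the clauses with a negated atom in $J$ and erasing the negated atoms from the rest. The set $J$ is an \dfn{answer set} if it is the least model of $\Pi^J$.

\begin{cor}\label{c:asp}
For every normal logic program $\Pi$ over a countable set $I$, there are a countable algebra $\fA$ with six operations and $I\subseteq A$, and elements $a,b,c,d\in A$, such that for all $J\subseteq I$,
\[
J\text{ is an answer set of }\Pi\quad\Longleftrightarrow\quad\fA_{I\setminus J}\models a:b::c:d.
\]
Here $\fA_{I\setminus J}$ is obtained by naming the atoms outside $J$.
\end{cor}
\begin{proof}
Let $O_i:=\{S\mid i\in S\}$, and let $U_i$ consist of the sets $S$ such that $i$ lies in the least model of $\Pi^{I\setminus S}$. A derivation of $i$ uses finitely many clauses, and these survive iff all their negated atoms lie in $S$. So $U_i$ is open. The set $I\setminus S$ is an answer set iff, for each $i$, $S$ lies in exactly one of $O_i$ and $U_i$. This is expressed by the conditionals
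\[
2^I\Rightarrow O_i\cup U_i\qquad\text{and}\qquad O_i\cap U_i\Rightarrow\emptyset\qquad(i\in I).
\]
Now apply Theorem \ref{t:main}(2).
\end{proof}

Naming an atom thus plays the role of assuming it false. The corollary is a statement about expressive power and makes no claim about efficiency.

\section{Chains}\label{s:chains}

This section returns to the question raised by \eqref{e:tft}, for a universe with $n$ elements. The lower bounds need only operations of arity at most two.

\begin{thm}\label{t:chain}
For all $n\ge1$,
\[
4n-28\le\wdr(n)\le4n-2.
\]
Moreover, a proportion changes its truth value at most $8n-4$ times along a chain on $n$ elements. For $n\ge7$, there is such a chain of $8n-56$ steps, each adding one binary operation, along which a proportion changes its truth value at every step.
\end{thm}
\begin{proof}
Regard all operations added along a chain as optional. By Theorem \ref{t:upper}, the proportion holds at a stage iff each of at most $4n-2$ conditionals does. The stages at which a conditional $Y\Rightarrow X$ fails form an interval, since both $Y$ and $X$ are closed under supersets. At a withdrawal the chain enters one of these intervals, and at any other change of truth value it leaves one. This gives the upper bounds.

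The lower bound on $\wdr(n)$ is vacuous for $n<7$. For $n\ge7$, take $W=\emptyset$ and $|E|=n-7$, and start with $\Gamma=\emptyset$. Run through the $4n-28$ pairs $(z,e)\in Q\times E$. For each of them, first add the selector of arity $0$ with value $H^-_{z,e}$, and then the one with value $H^+_{z,e}$. By Theorem \ref{t:gate}, the proportion $a:b::c:d$ holds at the start, fails after each step of the first kind, and holds again after each step of the second kind.
\end{proof}

Let $\ch(n)$ be the largest number of steps, in a chain on $n$ elements, at which the proportion relation as a whole changes. Adding up the bounds for all quadruples gives $\ch(n)=O(n^5)$. The true order is smaller.

\begin{thm}\label{t:rel}
With $\ell:=\lfloor(n-1)/2\rfloor$, we have
\[
2\binom{\ell}{2}^2\le\ch(n)\le5n^4.
\]
In particular, $\ch(n)=\Theta(n^4)$.
\end{thm}
\begin{proof}
Fix $a,b,c$, and define a preorder on $A$ by
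\[
d\preceq e\quad:\Longleftrightarrow\quad\uparrow(a\to b\as c\to d)\ \subseteq\ \uparrow(a\to b\as c\to e).
\]
By Lemma \ref{l:nf}, $a\to b\as c\to d$ holds iff $M$ implies $N$ and $d$ is $\preceq$-maximal.

Along a chain, $\preceq$ can only lose pairs. Its partition into equivalence classes is therefore properly refined at most $n-1$ times. The sets that ever occur as classes are pairwise nested or disjoint, so there are at most $2n-1$ of them. A maximal class stays maximal for as long as it remains a class. Hence, if the set of maximal elements changes at a step that preserves the partition, then some class becomes maximal, and this happens at most once per class. So the set of maximal elements changes at most $3n-2$ times for each of the $n^3$ triples. The $2n^4$ conditions $M$ and $N$ change at most once each. This proves the upper bound.

For the lower bound, choose disjoint $\ell$-element subsets $L,R$ of the universe and an element $\bot$ outside both. For a partial injection $\pi$ from $L$ to $R$, let $f_\pi$ be the unary operation that extends $\pi$ by the value $\bot$. Start with all $f_\pi$ for which $\pi$ has a one-element domain. Then add, one at a time, the $2\binom\ell2^2$ operations $f_\pi$ for which $\pi$ has a two-element domain.

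Consider the step that adds $\pi=\{a\mapsto b,\ c\mapsto d\}$. No operation takes a value in $L$, and a composite of two operations is constantly $\bot$. So the rules justifying $a\to b$ are exactly the available rules $x\to f_{\pi'}(x)$ with $\pi'(a)=b$, and these are non-trivial. Before the step there is such a rule, but none of them justifies $c\to d$, so $a:b::c:d$ fails. After the step, each arrow proportion in \eqref{e:four} has $N$ and all $X_e$ witnessed by $x\to f_\pi(x)$ or by $f_\pi(x)\to x$. So $a:b::c:d$ holds, and the relation has changed.
\end{proof}

\section{Comparison}\label{s:comp}

The failure of monotonicity was shown by a counterexample in \cite[Theorem 28]{Ant22}, and the pattern \eqref{e:tft} comes from the tables in \cite{Ant24}. The sequel \cite{AntII} lists monotonicity among the properties of interest, while the study of monounary algebras \cite{AntMon} keeps the language fixed. Couceiro and Lehtonen \cite{CL22} take boolean proportion relations as given and classify the functions that preserve them. We know of no earlier example in which a proportion is withdrawn twice, and of no earlier bound or characterization of the kind proved here.

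Theorem \ref{t:two} agrees with the tables in \cite{Ant24} and extends them to all two-element algebras. The concluding summary of that paper places all constant-free domains on Klein's side, and this needs a correction: $(\{0,1\},\lor)$ yields the relation of Miclet and Prade. In the absence of negation, the deciding property is self-duality.

Several of our tools are borrowed. The gates adapt the graph algebras of McNulty and Shallon \cite{MS83}, and \eqref{e:eval} adapts the usual way of evaluating terms in them. The finitely refutable families are the closed sets of the Skula topology \cite{Sku69} associated with the Scott topology. The class $\mathbf\Pi^0_2$ goes back to Scott \cite{Sco76} and was developed by Selivanov \cite{Sel06}. By de Brecht \cite{dB13}, the $\mathbf\Pi^0_2$ subspaces of $2^{\mathbb N}$ with the Scott topology are, up to homeomorphism, the quasi-Polish spaces. Theorem \ref{t:main}(2) identifies these spaces with the spectra over $\mathbb N$ in countable algebras. Counting alternations as in Lemma \ref{l:top}(2) is familiar from Markov's work on negations in circuits \cite{Mar58}. The families $U_i$ in Corollary \ref{c:asp} correspond to the proof schemes of Marek, Nerode and Remmel \cite{MNR90}.

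\section{Future Work}

Theorem \ref{t:chain} leaves an additive gap of $26$, and we do not know $\wdr(3)$. Our construction does not use its seven core elements as competitors. Closing the gap would require either using them or showing that some loss is unavoidable.

The algebras of Section \ref{s:gates} were built for the purpose. It would be interesting to know which naming spectra occur in semigroups, groups or lattices, and whether the number of withdrawals is bounded in any of these classes.

\section{Conclusion}

A proportion on two elements can be withdrawn once, and a proportion on $n$ elements can be withdrawn $4n-O(1)$ times but not more often. Without a bound on the universe, finite refutability is the only constraint on how a single proportion depends on the available operations. With countably many optional operations on a countable universe, the exact constraint is membership in $\mathbf\Pi^0_2$. In both cases, every possible behavior already arises from naming elements, which is the step that destroys the boolean proportion in \eqref{e:tft}.

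\end{document}
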